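# Approximate Spectral Clustering at the Optimal Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

Technical Report, January 2027

## Abstract

Spectral clustering of $n$ points can be accelerated by clustering $k\ll n$ representatives instead. Yan, Huang and Jordan chose the representatives by $k$-means and obtained an error bound of order $k^{-2/d}$ in dimension $d$. We remove the dependence on $d$. Our algorithm (TASP) selects weighted representatives by thinning with a kernel adapted to the normalized Laplacian. For any data set with an eigengap and with degrees bounded below, its squared eigenvector error is $O(k^{-2})$, and each rescaled entry of the eigenvector is accurate to order $1/k$. Under a margin condition with exponent $\alpha$, the expected mis-clustering rate is $O(k^{-\alpha})$. This exponent is strictly larger than those given by the dimension-free guarantees for subsampling and the Nyström method, and we prove that it is optimal. For $\alpha\ge1$, all points can be clustered with $\tilde O(n+k^2)$ kernel evaluations and arithmetic operations, so the rate $n^{-\alpha/2}$ is attained in near-linear time.

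## 1 Introduction

Spectral clustering partitions a data set according to an eigenvector of a normalized affinity matrix. For large $n$, even forming this matrix is too expensive. Yan, Huang and Jordan [24] proposed a three-step remedy: reduce the data to $k$ representatives, run spectral clustering on them, and transfer the result to the remaining points. They also asked how the resulting error depends on $k$.

Their answer [24, Theorem 10] is a mis-clustering rate of order $k^{-2/d}$ for the $k$-means-based algorithm KASP. It is asymptotic and concerns data drawn from a density on $\mathbb R^d$. The proof bounds the squared eigenvector error by the quantization distortion. It then bounds the mis-clustering rate by that squared error, under further assumptions from [11]. Because distortion decays slowly in high dimension, the bound is informative only when $k$ is exponential in $d$.

In this paper we determine the optimal dimension-free rate for the three-step framework. We keep the degree and eigengap conditions of [24], but allow arbitrary data and any normalized nonnegative positive semidefinite kernel. We replace $k$-means by a thinning procedure, and table lookup by evaluation of the reduced eigenvector at each point. The squared eigenvector error then improves from $k^{-2/d}$ to $k^{-2}$.

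The stronger fact is that each entry has a sub-Gaussian error at scale $1/k$. If a fraction $O(t^\alpha)$ of the rescaled entries lie within $t$ of the threshold, the mis-clustering rate is therefore $O(k^{-\alpha})$. This rate is optimal up to a constant when the representatives are data points. Its exponent remains optimal for the usual labelling rules when the representatives may be placed anywhere.

Thinning is known to integrate a fixed function in a reproducing kernel Hilbert space (RKHS) with error $1/k$. Two obstacles separate this fact from our theorem. First, the Laplacian involves the reciprocals of the unknown degrees, whose RKHS norm is not controlled. We construct from a small pilot sample a larger RKHS that contains the required functions exactly. Second, the norm of the operator perturbation is controlled only at scale $k^{-1/2}$. We show that this norm enters the error of an individual entry only through its square.

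Section 2 fixes the setting, and Section 3 compares our result with earlier ones. Section 4 describes the algorithm. Section 5 gives a deterministic perturbation analysis, from which Section 6 derives the main theorem (Theorem 7) and its extensions. Section 7 states the lower bounds, and Section 8 concludes. Two proofs are deferred to the Appendix.

## 2 Spectral clustering

Let $x_1,\dots,x_n$ be data points, with repetitions allowed, and let $\mu$ be their empirical distribution. Given a kernel $K$, put $A=(K(x_i,x_j))$, $d_i=\sum_jA_{ij}$ and $D=\operatorname{diag}(d_i)$. The normalized Laplacian is $I-L^0$, where $L^0=D^{-1/2}AD^{-1/2}$.

Let $1=\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $L^0$, and write $\lambda=\lambda_2$ and $g=\lambda_2-\lambda_3$. We assume throughout:

- **(A1)** $K$ is positive semidefinite, $K\ge0$, and $K(x,x)=1$.
- **(A2)** $d_i/n\ge c_0$ for all $i$, for a known $c_0>0$.
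- **(A3)** $g>0$.

The Gaussian kernel satisfies (A1). Note that $g\le\lambda\le1$.

Let $v$ be a unit eigenvector for $\lambda$ orthogonal to $D^{1/2}\mathbf 1$. Spectral bipartitioning returns $\{i:v_i>0\}$ and its complement. The *mis-clustering rate* $\rho$ of another partition is the fraction of points on which the two disagree, minimized over matchings of the clusters.

Entries of $v$ near zero change sign under very small perturbations. To obtain a rate we therefore use the margin condition of classification theory [2]. For some $M\ge1$ and $\alpha>0$,

$$\frac1n\#\{i:\sqrt n\,|v_i|\le t\}\le Mt^\alpha\qquad\text{for all }t>0.\tag{1}$$

The case $\alpha=1$ corresponds to entries with bounded density near zero. Our upper bounds use (1) only for $t\ge1/k$.

The letters $c,C$ denote positive constants, absolute unless stated otherwise. For a random vector $X$ we write $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. We use without comment the standard equivalences between sub-Gaussian tail, moment and moment generating function bounds. Arithmetic operations, kernel evaluations and random draws have unit cost.

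## 3 Related Work

Table 1 lists the closest guarantees. Eigenvectors computed from a uniform subsample of size $k$ converge at rate $k^{-1/2}$ [18, 23]. The Nyström method [8] approximates a kernel matrix from $k$ columns with normalized spectral error $\tilde O(1/k)$ [15]. For bounded positive semidefinite matrices, Bhattacharjee, Musco and Rutkowski [5] obtain eigenvector guarantees which, in our scaling, are $\tilde O(1/k)$ in Euclidean norm and $\tilde O(k^{-1/2})$ entrywise.

| Method | Squared error | Error of $\sqrt n\,v_i$ | Mis-clustering rate under (1) |
|---|---|---|---|
| KASP [24] | $k^{-2/d}$ | not given | $k^{-2\alpha/(d(\alpha+2))}$ |
| Subsampling [18, 23] | $k^{-1}$ | $k^{-1/2}$ | $k^{-\alpha/2}$ |
| Nyström [5, 15] | $k^{-2}$ | $k^{-1/2}$ | $k^{-\max\{\alpha/2,\ 2\alpha/(\alpha+2)\}}$ |
| TASP (Theorem 7) | $k^{-2}$ | $k^{-1}$ | $k^{-\alpha}$ |

*Table 1: Dependence on $k$, with logarithms suppressed for earlier work. The Nyström bounds concern unnormalized matrices. For earlier work the last column is our conversion: a squared error $\eta$ gives $\rho\le\min_t(Mt^\alpha+\eta/t^2)$, and an entrywise error $t$ gives $\rho\le Mt^\alpha$.*

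For Gaussian kernels on a bounded set of fixed dimension, low-rank approximation converges faster than any power of $k$, at a rate that deteriorates with $d$ [4]. Our results concern bounds uniform in $d$ and do not improve on that regime.

Other recent methods have different targets. Coreset spectral clustering [12] approximates the value of the normalized cut. Kernel density estimation gives subquadratic algorithms for sparsification and top eigenvalues [3, 20]. Local computation of the top eigenvector of a bounded matrix is studied in [14].

Our preprocessor descends from kernel thinning [7] and its blockwise acceleration [22]. Carrell et al. [6] obtain sub-Gaussian parameter $O(1/k)$ in time cubic in the input size, and $O(\log k/k)$ in time $\tilde O(k^2)$. We use a weighted variant, based on Rothvoss's idea of projecting a Gaussian vector onto a convex set [19]. It serves to avoid the logarithmic loss at near-quadratic cost.

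## 4 Fast spectral clustering

Fix $k\ge200$. We describe the preprocessor first and then the full algorithm.

### 4.1 Thinning

Let $\kappa(x,y)=\langle\psi(x),\psi(y)\rangle$ be a kernel with $\|\psi(x)\|\le1$. The following procedure needs only evaluations of $\kappa$.

**Algorithm 1** Thin$(\pi,\kappa,k)$

*Input:* a distribution $\pi$. *Output:* a distribution $\nu$ with at most $k$ atoms.

1. Draw $k^2$ independent points from $\pi$. Treat them as distinct atoms of weight $k^{-2}$.
2. While the number $N$ of atoms exceeds $k$:
   - a) Pair each of the $\lfloor N/2\rfloor$ lightest atoms $a$ with its own partner $a'$ among the other atoms.
   - b) Divide the pairs as evenly as possible into $J=\lceil(N/(30k\log k))^2\rceil$ blocks.
   - c) Independently in each block, apply Lemma 4 to the vectors $u_a=\frac N4w_a(\psi(a)-\psi(a'))$, where $w_a$ is the weight of $a$. This gives numbers $s_a\in[-1,1]$.
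   - d) Transfer weight $s_aw_a$ from $a'$ to $a$, and delete atoms of weight zero.

### 4.2 Fast spectral clustering with thinning

For a distribution $\nu=\sum_jw_j\delta_{y_j}$ with positive weights, define

$$d_\nu(x)=\sum_jw_jK(x,y_j),\qquad \omega_j=\sqrt{w_j/d_\nu(y_j)},\qquad B_{jl}=\omega_jK(y_j,y_l)\,\omega_l .$$

Thus $B$ is the normalized affinity matrix of the weighted points. Its first eigenvector is $u^0=(\sqrt{w_jd_\nu(y_j)})_j$. For $\nu=\mu$ we have $B=L^0$ and $d_\mu(x_i)=d_i/n$.

We call the following algorithm *thinning-based approximate spectral clustering*.

**Algorithm 2** TASP$(x_1,\dots,x_n,k)$

1. Let $\mu_0$ be the empirical distribution of $\lceil400c_0^{-2}\log^2k\rceil$ independent draws from $\mu$. Put $\hat d(x)=\max\{d_{\mu_0}(x),3c_0/4\}$ and
$$\kappa(x,y)=\frac{K(x,y)}{4-c_0^2K(x,y)/(\hat d(x)\hat d(y))}.\tag{2}$$
2. Compute the weighted representatives $\nu=\text{Thin}(\mu,\kappa,k)$.
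3. Find the second eigenvalue $\tilde\lambda$ of $B$ and a corresponding unit eigenvector $u\perp u^0$.
4. Label each $x_i$ by the sign of $\tilde h(x_i)$, where $\tilde h(x)=\tilde\lambda^{-1/2}\sum_j\omega_ju_jK(x,y_j)$.

If $B$ has rank one, set $\tilde h=K(\cdot,y_1)$. Step 4 is the usual Nyström extension of an eigenvector. Lemma 3 shows that (2) is an admissible kernel for Algorithm 1.

## 5 Perturbation analysis for spectral clustering

Write $K(x,y)=\langle\phi(x),\phi(y)\rangle$, where the unit vectors $\phi(x_i)$ span a space $\mathcal H$. We identify $f\in\mathcal H$ with the function $f(x)=\langle f,\phi(x)\rangle$. For a distribution $\nu$ on the data, put

$$\bar\phi_\nu=\int\phi\,d\nu,\qquad \Sigma_\nu=\int\frac{\phi\otimes\phi}{d_\nu}\,d\nu,\qquad S_\nu=\Sigma_\nu-P(\bar\phi_\nu),$$

where $P(a)=a\otimes a/\|a\|^2$. Note that $d_\nu(x)=\langle\bar\phi_\nu,\phi(x)\rangle$.

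### 5.1 The embedding lemma

The following standard correspondence (compare [18]) places the full and reduced problems in the same space.

**Lemma 1.** *We have $\|\Sigma_\nu\|=1$ and $0\preceq S_\nu\preceq I$. The nonzero eigenvalues of $S_\nu$ are those of $B$ on the orthogonal complement of $u^0$, and $\tilde h$ is a top unit eigenvector of $S_\nu$. In particular, $S_\mu$ has top eigenvalue $\lambda$, all its other eigenvalues are at most $\lambda-g$, and it has a top unit eigenvector $h$ with*

$$h(x_i)=\sqrt{\lambda d_\mu(x_i)}\,\sqrt n\,v_i.\tag{3}$$

*Proof.* Let $U$ have columns $\omega_j\phi(y_j)$. Then $B=U^*U$ and $\Sigma_\nu=UU^*$. The nonnegative matrix $B$ fixes the positive vector $u^0$, so $\|B\|=1$. Also $Uu^0=\bar\phi_\nu$. The claims now follow from the singular value decomposition of $U$. Equation (3) is the identity $U^*h=\sqrt\lambda\,v$ for $\nu=\mu$. If $B$ has rank one, then $S_\nu=0$ and every unit vector is a top eigenvector. □

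### 5.2 Perturbation of the second eigenvector

We linearize the eigenvector, as in entrywise analyses such as [1]. The remainder is controlled in the manner of a quadratic residual bound [13], which costs only one factor of $1/g$.

**Lemma 2.** *Let $E=S_\nu-S_\mu$. Let $Q$ project onto the eigenspaces of $S_\mu$ with eigenvalue greater than $\lambda/2$. Let $R$ equal $(\lambda-S_\mu)^{-1}$ on the range of $I-Q$ and zero on the range of $Q$. Choose the sign of $\tilde h$ so that $\langle\tilde h,h\rangle\ge0$. Then*

$$\|\tilde h-h-REh\|\le\frac{16\Delta}g,\qquad\text{where}\quad\Delta=\|QEQ\|+\frac{4\|E\|^2}\lambda .$$

*Proof.* Put $e=\|E\|$, and note that $\|R\|\le2/\lambda$. If $e>\lambda/4$, the left side is at most $2+2e/\lambda\le10e/\lambda$, and the right side is at least $16e/\lambda$. So assume $e\le\lambda/4$.

For a unit vector $f$ with $a=\|Qf\|$ and $b=\|(I-Q)f\|$,

$$\langle f,S_\nu f\rangle\le(\lambda+\|QEQ\|)a^2+2eab+\tfrac34\lambda b^2\le\lambda+\Delta,$$

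because $2eab\le4e^2a^2/\lambda+\lambda b^2/4$. Testing $S_\nu$ on $h$ gives $\tilde\lambda\ge\lambda-\|QEQ\|$. Hence $|\tilde\lambda-\lambda|\le\Delta$ and $\tilde\lambda\ge3\lambda/4$.

Decompose $\tilde h=\beta h+r+t$ orthogonally, with $t=(I-Q)\tilde h$. From $(\tilde\lambda-S_\mu)t=(I-Q)E\tilde h$ we get $\|t\|\le4e/\lambda$. The eigenvalue equation also reads

$$(\lambda-S_\mu)\tilde h=E\tilde h+(\lambda-\tilde\lambda)\tilde h.\tag{4}$$

Applying $Q$ to (4) gives $g\|r\|\le\|QEQ\|+e\|t\|+\Delta\le2\Delta$. Since $\beta\ge0$ and $\|r\|\le1$, we have $1-\beta\le\|r\|^2+\|t\|^2\le6\Delta/g$. Therefore $\|\tilde h-h-t\|\le8\Delta/g$.

Applying $R$ to (4) gives $t-REh=RE(\tilde h-h)+(\lambda-\tilde\lambda)R\tilde h$. Thus

$$\|t-REh\|\le\frac{2e}\lambda\Big(\frac{8\Delta}g+\frac{4e}\lambda\Big)+\frac{2\Delta}\lambda\le\frac{8\Delta}g .$$

Adding the two bounds completes the proof. □

### 5.3 Perturbation of the Laplacian

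We next express $E$ through the integration error of a single feature map. Geometric-series kernels were used in [21] to represent analytic functions of a linear form. Here the pilot sample centres the series, so that it converges for the reciprocal degree. Define

$$z(x)=\frac{c_0\,\phi(x)}{2\hat d(x)},\qquad\psi(x)=\frac12\bigoplus_{j\ge0}\phi(x)\otimes z(x)^{\otimes j},\qquad Z=\int\psi\,d(\nu-\mu).$$

**Lemma 3.** *The map $\psi$ has kernel (2), and $\|\psi(x)\|\le1$. Suppose that $\|\bar\phi_{\mu_0}-\bar\phi_\mu\|\le c_0/4$. Then there is a linear operator-valued map $\Lambda$, depending only on $\mu$ and $\mu_0$ and of norm at most $C/c_0$, such that for every $\nu$*

$$\|E-\Lambda(Z)\|\le C\|Z\|^2/c_0^2,\qquad\|E\|\le C\|Z\|/c_0 .$$

*Proof.* Since $\|z(x)\|\le2/3$, the first assertion follows by summing a geometric series.

Put $e=2(\bar\phi_{\mu_0}-\bar\phi_\mu)/c_0$, so that $\|e\|\le1/2$. On the data we have $\hat d=d_{\mu_0}$, and hence $d_\mu=\hat d\,(1-\langle z,e\rangle)$. For $r=1,2$ it follows that

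$$\frac{\phi^{\otimes(r+1)}}{d_\mu^r}=\Big(\frac2{c_0}\Big)^r\sum_{j\ge0}\binom{j+r-1}{j}\langle z,e\rangle^j\,\phi\otimes z^{\otimes r}.$$

Up to its coefficient, the $j$th term is obtained from component $r+j$ of $2\psi$ by contraction with $e^{\otimes j}$. This contraction has norm at most $2^{-j}$. So there are linear maps $T_r$, with values in the Hilbert tensor powers of $\mathcal H$, such that

$$T_r\psi=\phi^{\otimes(r+1)}/d_\mu^r,\qquad\|T_r\|\le2(4/c_0)^r.$$

This also holds for $r=0$, by taking component $0$ of $2\psi$.

Let $Z_r=T_rZ$ and $\ell=d_\nu-d_\mu$. Then $Z_0=\bar\phi_\nu-\bar\phi_\mu$ and $\ell(x)=\langle Z_0,\phi(x)\rangle$. On the support of $\nu$,

$$\frac1{d_\nu}=\frac1{d_\mu}-\frac\ell{d_\mu^2}+\frac{\ell^2}{d_\mu^2d_\nu}.$$

Writing $Z_2[Z_0]$ for contraction in the last factor, we obtain

$$\Sigma_\nu-\Sigma_\mu=Z_1-\int\frac\ell{d_\mu}\frac{\phi\otimes\phi}{d_\mu}\,d\mu-Z_2[Z_0]+\int\frac{\ell^2}{d_\mu^2}\frac{\phi\otimes\phi}{d_\nu}\,d\nu .$$

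We have $|\ell|/d_\mu\le2\|Z\|/c_0$ and $\|\Sigma_\mu\|=\|\Sigma_\nu\|=1$. So the first two terms define a linear map of $Z$ with norm at most $10/c_0$. The last two have total norm at most $68\|Z\|^2/c_0^2$.

It remains to expand the projection. For $a\ne0$ and $a+b\ne0$,

$$\|P'(a)b\|\le C\frac{\|b\|}{\|a\|},\qquad\|P(a+b)-P(a)-P'(a)b\|\le C\frac{\|b\|^2}{\|a\|^2}.$$

The first bound follows by differentiation. The second is Taylor's theorem in the plane of $a$ and $b$ when $\|b\|\le\|a\|/2$, and follows from the first otherwise. Apply these with $a=\bar\phi_\mu$ and $b=Z_0$, noting that $\|a\|^2=\int d_\mu\,d\mu\ge c_0$. Collecting the linear terms defines $\Lambda$ and proves the first inequality.

Finally, $\|E\|\le1$ by Lemma 1. Hence $\|E\|\le\|\Lambda(Z)\|+\min\{1,C\|Z\|^2/c_0^2\}\le C\|Z\|/c_0$. □

## 6 Analysis of TASP

We first bound the thinning error $Z$. We then combine this bound with Section 5.

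### 6.1 The thinning lemmas

Say that a random vector $Y$ has *variance proxy* $\Gamma$ if $\mathbb Ee^{\langle f,Y\rangle}\le e^{\langle f,\Gamma f\rangle/2}$ for all $f$. Hsu, Kakade and Zhang [10] proved that then

$$\mathbb P\big(\|Y\|^2>\operatorname{tr}\Gamma+2\sqrt{t\operatorname{tr}\Gamma^2}+2t\|\Gamma\|\big)\le e^{-t}\qquad(t>0).$$

Consequently, for $q\ge2$ and unit vectors $f$,

$$\|\langle f,Y\rangle\|_{L^q}\le C\sqrt{q\|\Gamma\|},\qquad\|Y\|_{L^q}\le C\big(\sqrt{\operatorname{tr}\Gamma}+\sqrt{q\|\Gamma\|}\big).\tag{5}$$

The next lemma is proved in the Appendix.

**Lemma 4.** *Given the Gram matrix of $b\ge100$ vectors $u_a$ of norm at most one, one can draw $s\in[-1,1]^b$ in expected time $O(b^2\log b)$ with the following properties. At least $b/8$ coordinates equal $-1$, and $\sum_as_au_a$ has a variance proxy $\Gamma$ with $\|\Gamma\|\le C$ and $\operatorname{tr}\Gamma\le Cb$.*

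**Lemma 5.** *Algorithm 1 uses $O(k^2\log^4k)$ operations and evaluations of $\kappa$ in expectation. For $q\ge2$ and unit vectors $f$, its error $Y=\int\psi\,d(\nu-\pi)$ satisfies*

$$\|\langle f,Y\rangle\|_{L^q}\le\frac{C\sqrt q}k,\qquad\|Y\|_{L^q}\le C\Big(\frac1{\sqrt k}+\frac{\sqrt q}k\Big).$$

*Proof.* In each round $w_a\le\min\{w_{a'},2/N\}$. So $\|u_a\|\le1$, and the weights remain nonnegative with sum one.

Each block has at least 100 pairs. This is clear if $J=1$. Otherwise $J\le2(N/(30k\log k))^2$ and $N\le k^2$, which give $\lfloor N/2\rfloor/J\ge150$.

A round deletes at least $N/20$ atoms and has expected cost $O((N^2/J+N)\log k)=O(k^2\log^3k)$. This proves the time bound.

The sampling error in step 1 has expected norm at most $1/k$. By the bounded differences inequality, its $L^q$ norm is at most $C\sqrt q/k$.

Put $\beta=20/19$. For each integer $0\le j\le20\log k$, at most one round starts with $k\beta^j<N\le k\beta^{j+1}$, and every round is of this form. Let $Y_j=\frac4N\sum_as_au_a$ be the increment in that round, or zero if there is none. The blocks are conditionally independent. So, given the past, $Y_j$ has a variance proxy $\Gamma_j$ with

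$$\operatorname{tr}\Gamma_j\le\frac CN\le\frac C{k\beta^j},\qquad\sqrt{\|\Gamma_j\|}\le\frac{C\sqrt J}N\le\frac C{k\beta^j}+\frac C{k\log k}.$$

Apply (5) conditionally, and sum over $j$ using the triangle inequality in $L^q$. □

### 6.2 Performance analysis for TASP

To cover recursive partitioning, we allow the algorithm to sample from a slightly incorrect distribution $\mu'$. In the next lemma, $\mu$ may be any distribution on the data with $g>0$ and with $d_\mu\ge c_0$ at every data point. Apart from (3), Section 5 used nothing more.

**Lemma 6.** *Run TASP with all samples drawn from a distribution $\mu'$ on the data with $\gamma=\|\mu'-\mu\|_1\le c_0/8$. There is an event $\Omega$, determined by $\mu_0$, with $\mathbb P(\Omega)\ge1-k^{-\log k}$ and the following property. Conditionally on any $\mu_0$ in $\Omega$, for every data point $x$ and every $q\ge2$,*

$$\|\tilde h(x)-h(x)\|_{L^q}\le\frac{C\sqrt q}{c_0^2\lambda g}\Big(\frac1k+\gamma\Big).$$

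*Proof.* Let $\Omega=\{\|\bar\phi_{\mu_0}-\bar\phi_{\mu'}\|\le c_0/8\}$. For a sample of size $n_0$, the bounded differences inequality bounds this norm by $(1+\sqrt{2t})/\sqrt{n_0}$ with probability at least $1-e^{-t}$. Taking $t=\log^2k$ gives the claimed probability. On $\Omega$, Lemma 3 applies.

Fix such a $\mu_0$ and put $\zeta=1/k+\gamma$. The vector $Z$ differs from the error in Lemma 5 by a vector of norm at most $\gamma$, and $\|Z\|\le2$. Thus, for unit $f$,

$$\|\langle f,Z\rangle\|_{L^q}\le C\sqrt q\,\zeta,\qquad\big\|\|Z\|^2\big\|_{L^q}\le C\min\Big\{1,\frac1k+\frac q{k^2}+\gamma^2\Big\}\le C\sqrt q\,\zeta.\tag{6}$$

For fixed unit vectors $f,f'\in\mathcal H$, the quantity $\langle f,\Lambda(Z)f'\rangle$ is a fixed linear functional of $Z$ of norm at most $C/c_0$. Its $L^q$ norm is therefore at most $C\sqrt q\,\zeta/c_0$.

Since $\operatorname{tr}S_\mu\le1/c_0$, the rank of $Q$ is at most $2/(c_0\lambda)$. Bounding the operator norm by the Frobenius norm gives

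$$\big\|Q\Lambda(Z)Q\big\|_{L^q}\le\frac{C\sqrt q\,\zeta}{c_0^2\lambda}.$$

By Lemma 3 and (6), the same bound holds for $\|\Delta\|_{L^q}$. It also holds for the $L^q$ norm of $(REh)(x)=\langle R\phi(x),Eh\rangle$, because $R\phi(x)$ is a fixed vector of norm at most $2/\lambda$. Lemma 2 completes the proof. □

In analogy with (3), define the approximate eigenvector by

$$\tilde v_i=\frac{\tilde h(x_i)}{\sqrt{n\lambda\max\{d_\nu(x_i),c_0\}}},$$

with the sign convention of Lemma 2. The common factor $\lambda^{-1/2}$ only fixes the scale. Rescaling $\tilde v$ to unit length at most doubles $\|\tilde v-v\|$.

**Theorem 7.** *Assume (A1)–(A3), and put*

$$\varepsilon=\frac1{c_0^{5/2}\lambda^{3/2}g\,k}.$$

*TASP uses at most $k$ representatives and has the following properties.*

*(a) There is an event $\Omega$ of probability at least $1-k^{-\log k}$ such that, for all $i$ and $t\ge0$,*
$$\mathbb P\big(\sqrt n\,|\tilde v_i-v_i|\ge t\ \big|\ \Omega\big)\le2\exp(-ct^2/\varepsilon^2).$$

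*(b) $\mathbb E\|\tilde v-v\|^2\le C\varepsilon^2$.*

*(c) The mis-clustering rate satisfies*
$$\mathbb E\rho\le\frac2n\sum_{i=1}^n\exp(-cnv_i^2/\varepsilon^2)+k^{-\log k}.$$
*Under (1), it follows that $\mathbb E\rho\le C_\alpha M\varepsilon^\alpha$, where $C_\alpha$ depends only on $\alpha$.*

*Proof.* By (3), (A2) and $|h(x_i)|\le1$,

$$\sqrt n\,|\tilde v_i-v_i|\le\frac{|\tilde h(x_i)-h(x_i)|}{\sqrt{\lambda c_0}}+\frac{|d_\nu(x_i)-d_\mu(x_i)|}{\sqrt\lambda\,c_0^{3/2}}.$$

Apply Lemma 6 with $\gamma=0$ to the first term. For the second, apply (6) to $d_\nu(x_i)-d_\mu(x_i)=\langle T_0Z,\phi(x_i)\rangle$. Conditionally on $\Omega$, the sum has $L^q$ norm at most $C\sqrt q\,\varepsilon$ for all $q\ge2$. This proves (a).

For (b), take $q=2$ and sum over $i$. Outside $\Omega$, use $\|\tilde v-v\|^2\le4/(\lambda c_0)$.

A point with $|\tilde v_i-v_i|<|v_i|$ is correctly clustered, so (a) gives the first bound in (c). Under (1), group the indices according to the integer part of $\sqrt n|v_i|/\varepsilon$. The first term is then at most $2M\varepsilon^\alpha\sum_{j\ge0}(j+1)^\alpha e^{-cj^2}$. The second is at most $e^{\alpha^2/4}k^{-\alpha}\le e^{\alpha^2/4}\varepsilon^\alpha$. □

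**Remarks.** i) The bounds hold for every $n$ and every $k\ge200$, and the only randomness is that of the algorithm. ii) We do not use the inequality $\rho\le\|\tilde v-v\|^2$ on which [24] relies. Whenever it holds, (b) replaces the rate $k^{-2/d}$ by $k^{-2}$. iii) If $\sqrt n\min_i|v_i|$, $c_0$ and $g$ are bounded below, then (a) and a union bound show that $O(\sqrt{\log n})$ representatives recover the partition exactly with probability tending to one.

### 6.3 Multiway clustering

Consider the recursion that forms $m$ clusters by repeatedly bipartitioning the largest cell. We compare the exact recursion with the one that uses TASP for each split.

**Theorem 8.** *Suppose that every cell $V$ split by the exact recursion satisfies: 1) it is larger than every other current cell by at least $\pi_0n$ points, where $\pi_0>0$; 2) its uniform distribution $\mu_V$ has $d_{\mu_V}\ge c_0$ at all $n$ data points; 3) it has eigengap at least $g$ and satisfies (1) with $\alpha\ge1$. Then $\mathbb E\rho\le Ck^{-\alpha}$, where $C$ depends only on $m,\pi_0,c_0,g,M,\alpha$.*

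*Proof.* Let $\rho_j$ be the mis-clustering rate after $j$ splits, so that $\rho_0=0$. Condition on these splits.

Suppose first that $\rho_j<\rho_*:=\min\{\pi_0/2,c_0/(16m)\}$. Then the largest approximate cell $V'$ is matched to the largest exact cell $V$. Since $|V|\ge n/m$,

$$\|\mu_{V'}-\mu_V\|_1\le2|V\triangle V'|/|V|\le2m\rho_j\le c_0/8 .$$

Apply Lemma 6 with $\mu=\mu_V$ and $\mu'=\mu_{V'}$. Every newly mis-clustered point $x$ lies in $V$ and has $|\tilde h(x)-h(x)|\ge|h(x)|$. Equation (3) for $V$ and the argument for Theorem 7(c) bound the conditional expectation of $\rho_{j+1}$ by

$$\rho_j+C(k^{-1}+\rho_j)^\alpha\le C(k^{-\alpha}+\rho_j).$$

If $\rho_j\ge\rho_*$, then $\rho_{j+1}\le1\le\rho_j/\rho_*$. In both cases $\mathbb E\rho_{j+1}\le C(k^{-\alpha}+\mathbb E\rho_j)$, and induction finishes the proof. □

### 6.4 Running time

A direct implementation of step 4 costs $O(nk)$. However, a point far from the threshold can be labelled from a much shorter expansion. Cascades of this kind were used for support vector machines in [17].

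**Theorem 9.** *Assume (A1)–(A3) and (1), with a positive lower bound on $g$ known. There is a variant of TASP with $\mathbb E\rho=O(k^{-\alpha})$ and expected running time*

$$O\big(k^2\log^4k+n\,k^{\max\{1-\alpha,0\}}\log^2k\big).$$

*The constants depend only on $c_0,M,\alpha$ and the bound on $g$. In particular, for $\alpha\ge1$ one obtains $\mathbb E\rho=O(n^{-\alpha/2})$ in expected time $O(n\log^4n)$.*

*Proof.* Constants in this proof may depend on the listed parameters. Call a probability *negligible* if it is $O(k^{-q})$ for every fixed $q$.

Steps 1 and 2 take expected time $O(k^2\log^4k)$, since $\hat d$ is needed only at the $k^2$ sampled points. By (6), Markov's inequality and Lemma 3, with all but negligible probability we have $\|E\|\le g/4$ and $d_\nu\ge c_0/2$ on the data. On this event, $B$ restricted to the complement of $u^0$ has top eigenvalue $\tilde\lambda\ge3g/4$ and gap at least $g/2$.

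Run $C\log^2k$ power iterations on that complement from a Gaussian start. With all but negligible probability, they give a unit vector $u'$ within $1/k$ of $u$, up to a sign that we ignore. Put $a_j=\omega_ju'_j$, $f=\sum_ja_j\phi(y_j)$ and $W=\sum_j|a_j|$. Cauchy–Schwarz and $\|U\|=1$ give

$$W\le\sqrt{2/c_0},\qquad|f(x)/\sqrt{\tilde\lambda}-h(x)|\le|\tilde h(x)-h(x)|+C/k.\tag{7}$$

As in Theorem 7(c), the sign of $f$ therefore has expected mis-clustering rate $O(k^{-\alpha})$.

For each power of two $l\in[256,k]$, run Algorithm 1 with target size $l$ on the distribution $(|a_j|/W)_j$, using the features $\operatorname{sign}(a_j)\phi(y_j)$. Multiplying the resulting mean feature by $W$ gives an expansion $f_l$ with at most $l$ terms. These runs have total expected cost $O(k^2\log^4k)$. By Lemma 5, for a suitable absolute constant $C_1$ and each fixed $x$,

$$\mathbb P\big(|f_l(x)-f(x)|>t_l\big)\le2k^{-\log k},\qquad t_l=C_1W\log k/l .$$

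To label $x$, evaluate $f_l(x)$ for increasing $l$ and return its sign as soon as $|f_l(x)|>t_l$. If this never happens, evaluate $f(x)$.

For each $x$, outside an event of negligible probability, the label agrees with that of $f$, and the procedure continues past level $l$ only if $|f(x)|\le2t_l$. By (7) and Lemma 6, the latter implies $|h(x)|\le C\log k/l$, again up to negligible probability. By (1) and (3), the fraction of points with this property is $O((\log k/l)^{\min\{\alpha,1\}})$.

The evaluation following level $l$ costs $O(l)$, and the total cost for a point is always $O(k)$. Summing over $l$ proves the time bound. For the last assertion take $k=\max\{200,\lceil\sqrt n\,\rceil\}$. □

## 7 Lower bounds

The following theorem, proved in the Appendix, shows that the rate of Theorem 7 is optimal already for the Gaussian kernel. In parts (a) and (b), the representatives and the labelling rule may depend on the entire data set, with no limit on computation.

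**Theorem 10.** *Let $K(x,y)=2^{-\|x-y\|^2/2}$ and fix $\alpha>0$. For all sufficiently large $k$ and $T$, the following hold with data sets satisfying (A2), (A3) and (1). The constants $c,c_0,M$ and a positive lower bound on $g$ depend only on $\alpha$, and in (b) also on $\eta$.*

*(a) There is a data set on which $\rho\ge ck^{-\alpha}$ for all data points $y_1,\dots,y_k$ and every labelling that is a function of $(K(x,y_1),\dots,K(x,y_k))$.*

*(b) For every $\eta>0$ there is a data set on which $\rho\ge ck^{-\alpha-\eta}$ for all $y_1,\dots,y_k$ in the ambient Euclidean space. This holds for every labelling obtained by thresholding a linear combination of the $K(\cdot,y_j)$, and for every labelling by nearest representative, with ties broken by index.*

*(c) For every procedure that builds a labelling function from $T$ independent draws from $\mu$, there is a data set on which $\mathbb E\rho\ge cT^{-\alpha/2}$.*

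Part (b) covers KASP and Nyström bipartitioning with arbitrary landmarks. Part (c) shows that the $O(k^2)$ draws used by TASP are necessary for its accuracy. The preprocessing time in Theorem 9 is thus optimal up to logarithms among procedures based on such draws.

## 8 Conclusion

With suitably weighted representatives, the error of approximate spectral clustering need not depend on the dimension. The optimal dimension-free mis-clustering rate under a margin condition with exponent $\alpha$ is $k^{-\alpha}$, and for $\alpha\ge1$ it is attained in time $\tilde O(n+k^2)$.

Our results are theoretical, and we have not optimized the absolute constants. The lower bounds concern the dependence on $k$ and on the sample size. The best dependence on $c_0$, $\lambda$ and $g$ remains open, as does the removal of the degree condition.

## 9 Appendix

### 9.1 Proof of Lemma 4

Let $U$ have columns $u_a$. Put $G=12^{-4}U^*U$ and $H=I+G$, and write $\|s\|_H^2=s^THs$. Then $H\succeq I$, $H_{aa}\le2$ and $\|G\|\le b$. Draw $\xi\sim N(0,144I)$, and let $s^*(\xi)$ minimize

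$$F(s)=\tfrac12s^THs-\xi^Ts\quad\text{over }[-1,1]^b .$$

The minimizer is characterized by $s^*=\operatorname{clip}(\xi-Gs^*)$, where clip denotes projection onto the cube.

**The exact minimizer.** The map $s^*$ is odd. Adding the variational inequalities for two inputs gives

$$\|s^*(\xi)-s^*(\xi')\|_H^2\le(\xi-\xi')^T(s^*(\xi)-s^*(\xi')).$$

Hence $\|s^*(\xi)-s^*(\xi')\|_H\le\|\xi-\xi'\|$. So $\theta^Ts^*$ is an odd function of $\xi$ with Lipschitz constant at most $\|\theta\|_{H^{-1}}$. Gaussian concentration yields

$$\mathbb Ee^{\theta^Ts^*}\le\exp\big(72\|\theta\|_{H^{-1}}^2\big).\tag{8}$$

Since $GH^{-1}G\preceq G$, this implies $\mathbb E(Gs^*)_a^2\le144\,G_{aa}\le1/144$.

**Computation.** Starting from zero, repeatedly minimize $F$ over a uniformly random coordinate, at cost $O(b)$ per step. The convergence argument is standard [16]. At a point $s$, put $\delta=s^*-s$. Moving coordinate $a$ by $\delta_a/2$ is feasible and changes $F$ by at most $\frac12(\delta_a\partial_aF(s)+\delta_a^2/2)$. By strong convexity, these bounds sum to at most $\frac12(F(s^*)-F(s))$. Each step therefore multiplies the expected optimality gap by at most $1-1/(2b)$.

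The initial gap is at most $\|\xi\|^2/2$. After $Cb\log b$ steps, the iterate $s^0$ thus satisfies $\|s^0-s^*\|\le1/(2b^2)$ with probability at least $0.9$.

Set $s=\operatorname{clip}(\xi-Gs^0)$ and $r=G(s-s^0)$. Then $s=s^*(\xi+r)$ exactly. Accept $s$ if $\|r\|\le1$ and each of the values $+1$ and $-1$ occurs in at least $b/8$ coordinates. Otherwise start again with fresh randomness.

**Acceptance probability.** Suppose $\|s^0-s^*\|\le1/(2b^2)$. Then $\|s-s^*\|\le\|G(s^0-s^*)\|\le1/(2b)$, so $\|r\|\le1$. Moreover, $s_a=\operatorname{sign}\xi_a$ whenever $|\xi_a|\ge3$ and $|(Gs^*)_a|\le1$.

We have $\mathbb P(\xi_a\ge3)>0.4$. By Hoeffding's inequality, with probability at least $0.9$ there are at least $b/4$ coordinates with $\xi_a\ge3$ and at least $b/4$ with $\xi_a\le-3$. By Markov's inequality, the probability that more than $b/8$ coordinates have $|(Gs^*)_a|>1$ is at most $8/144$. A trial is therefore accepted with probability at least $1/2$, which gives the time bound.

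**The accepted vector.** Replacing $\xi$ by $-\xi$, with the same coordinate choices, negates $s$ and preserves acceptance. So the output is symmetric. On acceptance,

$$|\theta^Ts|\le|\theta^Ts^*(\xi)|+\|\theta\|_{H^{-1}}.$$

Conditioning on acceptance at most doubles expectations. By (8), the output thus satisfies $\|\theta^Ts\|_{L^q}\le C\sqrt q\,\|\theta\|_{H^{-1}}$. Being symmetric, it has variance proxy $CH^{-1}$. Hence $Us$ has variance proxy $CUH^{-1}U^*$, whose norm is at most $12^4C$ and whose rank is at most $b$. □

### 9.2 Proof of Theorem 10

We specify distributions with rational masses. Repeating points turns them into data sets and adds only zero eigenvalues. The eigenvector $v$ is proportional to $\sqrt{d_\mu}\,f$, where $f$ is the second eigenfunction of the random walk operator

$$f\mapsto d_\mu^{-1}\int K(\cdot,y)f(y)\,d\mu(y).$$

**Construction for (a) and (b).** Fix an integer $r\ge1$ and let $N$ be large. Constants may depend on $r$ and $\alpha$. Index the standard basis of $\mathbb R^{2N}$ by $[N]\times\{\pm1\}$. Given any $\sigma:[N]^r\to\{\pm1\}$, define for each index $\iota=(u,b)\in[N]^r\times\{\pm1\}^r$

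$$\xi_\iota=(e_{u_1,b_1},\dots,e_{u_r,b_r}),\qquad s_\iota=\sigma(u)\,b_1\cdots b_r .$$

Put $\theta=(4N)^{-r}$ and choose a rational $p\in[\theta^\alpha/2,\theta^\alpha]$. Spread mass $1-p$ uniformly over the *core points* $(s_\iota,\xi_\iota)$, and mass $p$ uniformly over the *boundary points* $(0,\xi_\iota)$. The boundary points do not depend on $\sigma$.

The matrix $\Theta=(2N)^{-r}(K(\xi_\iota,\xi_{\iota'}))$ is the $r$th tensor power of $(I+\mathbf1\mathbf1^T)/(4N)$. The vector $s$ sums to zero along each factor. Therefore

$$\Theta s=\theta s,\qquad\Theta\mathbf1=a\mathbf1,\qquad a=\Big(\frac12+\frac1{4N}\Big)^r.$$

The first coordinate contributes to $K$ a factor $(5+3s_\iota s_{\iota'})/8$ between core points, $2^{-1/2}$ between a core and a boundary point, and $1$ between boundary points. The degrees on the core and on the boundary are thus the constants

$$d^{\rm c}=(1-p)\frac{5a+3\theta}8+\frac{pa}{\sqrt2},\qquad d^{\rm b}=\frac{(1-p)a}{\sqrt2}+pa .$$

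Both are at least $\frac58\,2^{-r}$, which gives (A2).

The kernel $K(x,y)/\sqrt{d_\mu(x)d_\mu(y)}$ is bounded. The pairs that involve a boundary point, or agree in one of the $r$ blocks, have measure at most $2p+r/(2N)$. On all other pairs the kernel equals $(1+o(1))(1+\frac35s_\iota s_{\iota'})$ as $N\to\infty$. Its operator on $L^2(\mu)$ is therefore within $o(1)$, in Hilbert–Schmidt norm, of a rank-two operator with eigenvalues $1$ and $3/5$. Hence $\lambda_2\to3/5$ and $\lambda_3\to0$, uniformly in $\sigma$.

The random walk operator preserves the functions equal to $f_{\rm c}s_\iota$ on the core and $f_{\rm b}s_\iota$ on the boundary. It acts on $(f_{\rm c},f_{\rm b})$ by the positive matrix

$$\begin{pmatrix}(1-p)(3a+5\theta)/(8d^{\rm c})&p\theta/(\sqrt2\,d^{\rm c})\\(1-p)\theta/(\sqrt2\,d^{\rm b})&p\theta/d^{\rm b}\end{pmatrix}.$$

Its Perron eigenvalue tends to $3/5$, so it equals $\lambda_2$ for large $N$. The second row shows that its Perron vector has $f_{\rm b}/f_{\rm c}\asymp\theta$. Thus $v$ has sign $s_\iota$ everywhere, with $\sqrt n|v_i|\asymp1$ on the core and $\sqrt n|v_i|\asymp\theta$ on the boundary. Since $p\le\theta^\alpha$, condition (1) holds with $M$ independent of $N$.

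**Part (a).** Take $r=1$ and $N=2k$. There are $4k$ indices, with $2k$ of each sign, and the representatives use at most $k$ of them. All boundary points with unused indices have the same affinities to the representatives, so they receive the same label. They include at least $k$ indices of each sign. Hence $\rho\ge p/4\ge ck^{-\alpha}$.

**Part (b).** Take $r\ge3$ and $N=\lceil k^{1/(r-2)}\rceil$. All boundary points have the same norm, so

$$K((0,\xi_\iota),y_j)=\prod_{l=1}^rz_{j,l,u_l,b_l}$$

for $2rNk$ real parameters $z$. Coefficients of a linear combination can be absorbed into the first factor, and the threshold is one more parameter. A nearest-representative rule is determined by the signs of the differences of these products and by $k$ labels.

Each type of labelling of the boundary is therefore determined by $k$ bits and the signs of at most $k^2(2N)^r$ fixed polynomials of degree at most $r$ in $2rNk+1$ variables. Warren's theorem, in the form given in [9], says that $m$ polynomials of degree at most $r$ in $\ell\le m$ variables realize at most $(8erm/\ell)^\ell$ patterns in $\{-,0,+\}^m$. Since $k\le N^{r-2}$, there are at most $\exp(CN^{r-1}\log N)$ labellings.

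Choose $\sigma$ uniformly at random. For a fixed labelling, the fraction of boundary indices on which it agrees with $s$ is an average of $N^r$ independent $[0,1]$-valued variables of mean $1/2$. It lies outside $[1/4,3/4]$ with probability at most $2e^{-N^r/8}$. By a union bound, for large $N$ some $\sigma$ keeps this fraction in $[1/4,3/4]$ for every labelling. For that $\sigma$,

$$\rho\ge p/4\ge ck^{-\alpha r/(r-2)}.$$

Choose $r$ with $2\alpha/(r-2)\le\eta$.

**Part (c).** On the real line, place mass $(1-p)(1\pm t)/2$ at $\pm1$ and mass $p$ at $0$. The $3\times3$ random walk matrix is analytic in $(t,p)$ near $(0,0)$, where its eigenvalues are $1$, $3/5$ and $0$. Its second eigenfunction $f$, normalized by $f(1)-f(-1)=2$, is therefore analytic near that point. By symmetry, $f(0)=0$ when $t=0$.

When $p=0$ we have $d_\mu(\pm1)=(5\pm3t)/8$. The relation $\int f\,d_\mu\,d\mu=0$ shows that $\mu(\pm1)f(\pm1)$ is proportional to $\pm1/d_\mu(\pm1)$. The eigenvalue equation at $0$ then makes $f(0)$ a nonvanishing multiple of $1/d_\mu(1)-1/d_\mu(-1)$. Hence $\partial_tf(0)\ne0$ at $(0,0)$. It follows that $f(0)=t\,\chi(t,p)$ for an analytic function $\chi$ with $\chi(0,0)\ne0$.

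Choose a small rational $t>0$ and a rational $p\in[t^\alpha/2,t^\alpha]$. The two distributions with parameters $\pm t$ satisfy (A2), (A3) and (1) with uniform constants. Their spectral partitions attach the point $0$ to opposite endpoints. A labelling can agree with at most one of these partitions, and any disagreement costs at least $p$.

The Kullback–Leibler divergence between the two distributions is $O(t^2)$. Take $t$ of order $T^{-1/2}$ with a sufficiently small constant. By Pinsker's inequality, the two laws of the sample are then within $1/2$ in total variation. Under one of them the procedure errs with probability at least $1/4$, and so $\mathbb E\rho\ge p/4\ge cT^{-\alpha/2}$. □
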